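# Non-Adaptive Learning of Sparse Polynomials: Almost Optimal Exact Learning and New Bounds for Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor polynomial in $d$ and $\log s$, how many non-adaptive queries are needed to learn exactly an $s$-sparse polynomial of degree $d$ over GF(2) in $n\ge 2(s+d)$ variables, when running time is unrestricted. The answer is $s(3/2)^d\log n$ for $d\le 3\log s$ and $2^{dH((\log s)/d)}\log n$ for larger $d$, where $H$ is the binary entropy. Random examples from a biased product distribution attain it.

For $s$-sparse polynomials of arbitrary degree and error $\epsilon=s^{-\beta}$ under the uniform distribution, Bshouty gave a polynomial-time non-adaptive proper learner with $(s/\epsilon)^\gamma\log n$ queries, where $2.66\le\gamma\le6.922$. We show that a bound of this form that holds for all $n$ needs $\gamma\ge1-O(\beta^2)$, and we reach $\gamma<2.32$ in polynomial time. For fixed $\beta$ a gap remains. As $\beta\to\infty$, the exponent of $s$ is $\log(e\beta)+o(1)$ in both our lower bound and our algorithm.

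## 1 Introduction

Let $\mathbb P_s$ be the class of multilinear polynomials over GF(2) in $n$ variables with at most $s$ monomials, and let $\mathbb P_{d,s}$ consist of those of degree at most $d$. A *non-adaptive* learner chooses a set of points of $\{0,1\}^n$, possibly at random, and then receives the values of the target on them. It must succeed with probability at least $2/3$. An *exact* learner must output the target. A learner *with error $\epsilon$* may be wrong on an $\epsilon$ fraction of the cube, and it is *proper* if its output is in $\mathbb P_s$.

Without a degree bound, exact learning takes superpolynomially many queries [5, 10]. Bshouty [4] showed that $\mathbb P_s$ nevertheless has a polynomial-time non-adaptive proper learner with error $\epsilon$. Its core is an exact learner for $\mathbb P_{d,s}$ with about $s2^{2.66d}\log n$ queries. With unlimited time, about
$$s\cdot 2^{dH(\min\{1/2,\,(\log s)/d\})}\log n$$
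queries suffice [4, Lemma 16]. The lower-bound arguments of [4] account for the factor $s$ and for the exponential factor separately, but not for their product. Adaptive learning is studied in [3], and in [6] for real coefficients that do not cancel.

We ask how far these bounds can be improved when no restriction ties $n$ to be huge compared with $s$. Throughout, $n,s\ge2$ and $d\ge1$. Define
$$\Lambda(d,s)=\begin{cases}s\,(3/2)^d& d\le3\log s,\\ 2^{dH((\log s)/d)}& d\ge3\log s.\end{cases}$$

**Theorem 1.** *Let $p=\max\{2/3,\,1-(\log s)/d\}$. Draw $\Lambda(d,s)\cdot\mathrm{poly}(d,\log s)\cdot\log n$ points whose coordinates are independently $1$ with probability $p$. With probability at least $2/3$, every member of $\mathbb P_{d,s}$ is determined by its values on these points.*

*Conversely, if $n\ge2(s+d)$, every non-adaptive exact learner for $\mathbb P_{d,s}$ makes at least $\Lambda(d,s)\log n/\mathrm{poly}(d,\log s)$ queries.*

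The upper bound improves the earlier one by a factor of about $(4/3)^d$ for $d\le2\log s$, and of about $s$ for $d\ge3\log s$.

One might expect error $\epsilon$ to behave like degree $\log(1/\epsilon)$. This would predict $s/\epsilon^{0.585}$ queries for $\epsilon\ge s^{-3}$. The next theorem shows that approximation can be polynomially harder. Put
$$\gamma_-(\beta)=\frac1{1+\beta}\ \sup_{\rho\in[1/2,1]:\ \beta+H(\rho)>1}\ (\beta+H(\rho))\,H\!\left(\frac{\rho}{\beta+H(\rho)}\right).$$

**Theorem 2.** *Let $n\ge\log(s/\epsilon)$. Consider any non-adaptive learner for $\mathbb P_s$ with error $\epsilon$, proper or not, and let $s\to\infty$.*

1. *If $\epsilon=s^{-\beta}$ for a fixed $\beta>0$, it makes at least $(s/\epsilon)^{\gamma_-(\beta)-o(1)}$ queries. Here $\gamma_-(\beta)\ge H(1/(2+2\beta))=1-O(\beta^2)$.*
2. *If $2^{-\sqrt{\log s}}\le\epsilon\le1/\log s$, it makes $\Omega(s/(\epsilon\log s))$ queries.*

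With unlimited time, $O((s/\epsilon)\log(s/\epsilon)\log n)$ uniform random examples suffice (Lemma 8). So in the second range, non-adaptive queries save only logarithmic factors over random examples.

Theorem 2 has no factor $\log n$, so it says nothing about the limit $n\to\infty$ considered in [4, Section 6]. It does constrain every bound $(s/\epsilon)^\gamma\log n$ that holds for all $n$.

Our last result recovers much of the available saving in polynomial time. Let $\varphi=1.618\ldots$ be the golden ratio.

**Theorem 3.** *Fix an algebraic number $\omega\in(1,\varphi]$, and let $\theta\ge1$ satisfy $\omega^{-\theta}+(1+\omega)^{-\theta}=1$. For every $n$, randomized non-adaptive algorithms can*

1. *learn $\mathbb P_{d,s}$ exactly with $(s\omega^d)^{\theta+o(1)}\log n$ queries, in time $\mathrm{poly}(n,s,\omega^d)$;*
2. *learn $\mathbb P_s$ properly with error $\epsilon$ and $s^\theta(s/\epsilon)^{(1+\theta)\log\omega+o(1)}\log n$ queries, in time $\mathrm{poly}(n,s,1/\epsilon)$.*

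For $\omega=\varphi$, item 1 gives $(s\varphi^d)^{1+o(1)}\log n$ queries. The base falls from $2^{2.66}\approx6.32$ to $1.62$, and by Theorem 1 it cannot fall below $1.5$. For $\omega=4/3$ we have $\theta<1.345$, and item 2 gives $O((s/\epsilon)^{2.32}\log n)$ queries for all $\epsilon$.

The table compares the exponents of $s/\epsilon$, rounded to two decimals.

| $\beta$ | 1/2 | 1 | 2 | 3 |
|---|---|---|---|---|
| Polynomial time, [4] | 5.99 | 5.47 | 4.88 | 4.54 |
| Polynomial time, Theorem 3 | 1.84 | 1.54 | 1.19 | 0.99 |
| Lower bound, Theorem 2 | 0.95 | 0.89 | 0.79 | 0.71 |
| Lower bound, [4] | 0.69 | 0.69 | 0.69 | 0.69 |

The middle rows use $\omega=6/5,\,8/7,\,13/12,\,13/12$ and $\rho=0.6,\,0.7,\,0.8,\,0.9$. We do not determine the best exponent for fixed $\beta$, and we do not know whether Theorem 1 can be matched in polynomial time.

Section 2 explains the ideas and Section 3 collects the tools. Section 4 proves Theorem 3, and Section 5 proves Theorems 1 and 2. Section 6 proves the counting lemma behind the upper bounds in Theorems 1 and 3.

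## 2 Techniques

A query set determines the target if no difference of two candidates vanishes on it. Some differences are rarely nonzero, and there are many differences. The earlier upper bound pays for both difficulties at once. We prove that they do not occur together: only $2^{\tilde O(J)}$ sparse low-degree polynomials have biased measure within a factor $J$ of the lower bound in Lemma 1 below.

Haviv and Regev [8] used such a count to learn Fourier-sparse functions, and Kaufman, Lovett and Porat [9] gave one for Reed–Muller codes. Their proofs approximate the function by sampling. We instead split a polynomial on a variable and treat the less noisy half first, as in recursive list decoding of Reed–Muller codes [7]. Two further ideas keep the loss small. We measure sparsity by description length, which obeys a chain rule under splitting. We also split only on the few variables in which the polynomial differs from a canonical nearby one.

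The algorithm divides the variables into blocks and queries a union of products of block query sets. This is the design of generalized concatenated and hyperbolic cascaded codes [1, 11]. It requires a measure of size that multiplies across blocks, so we give a monomial $M$ the weight $\omega^{|M|}$. After a random partition, each block problem is either tiny or has degree small enough for the algorithm of [4] to be almost optimal. Two rounds of this reduction leave problems that exhaustive search solves in polynomial time.

The lower bound in Theorem 1 extends [4, Theorem 8] by hiding a long parity behind a term, in place of a single variable. For Theorem 2 we hide many independent bits in a subcube of dimension $\log s$. All of them share the same $s$ monomials, and a non-adaptive learner must prepare for every position of the subcube.

## 3 Definitions and Preliminary Results

Logarithms are to base 2. We identify a monomial with its set of variables, and write $|h|$ for the number of monomials of $h$. A variable is *relevant* if it occurs in one of them. Let $\mu_p(F)$ be the probability that $F=1$ when each variable is independently $1$ with probability $p$.

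To *split* $h$ on a variable $x$ is to write $h=a+xb$, with $a,b$ free of $x$, and to put $c=a+b$. Thus $a$ and $c$ are the restrictions to $x=0$ and $x=1$. For $p\ge1/2$,
$$\mu_p(h)=(1-p)\mu_p(a)+p\,\mu_p(c)\ge(1-p)\mu_p(b).\tag{1}$$

We work in two settings.

* In the *degree setting*, $2/3\le p<1$ and $\tau=\log(p/(1-p))\ge1$.
* In the *weighted setting*, $\omega$ and $\theta$ are the constants of Theorem 3 and $p=\omega^{-\theta}$. Then $1-p=(1+\omega)^{-\theta}<p$. We put $\|h\|=\sum_{M\in h}\omega^{|M|}$ and $\mathbb B_W=\{h:\|h\|\le W\}$ for $W\ge2$.

A member of $\mathbb B_W$ has at most $W$ monomials and degree at most $D=\lceil\log W/\log\omega\rceil$. Constants in the weighted setting may depend on $\omega$. We take $\omega$ algebraic only so that the probabilities used can be computed to the required precision.

Item 1 of the next lemma follows from [3, Lemma 3]. We include a common proof of both items.

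**Lemma 1.** *Let $h\ne0$.*

1. *In the degree setting, $\mu_p(h)\ge p^{\deg h}|h|^{-\tau}$.*
2. *In the weighted setting, $\mu_p(h)\ge\|h\|^{-\theta}$.*

*Proof.* Use induction on the number of variables. The case $h=1$ is clear. Otherwise split $h$. If $a$ and $c$ are both nonzero, neither has larger degree, sparsity or weight than $h$, and the equality in (1) gives the claim.

If $a=0$, then $h=xb$. The measure and both bounds are $p$ times those for $b$. If $c=0$, then $h=(1+x)b$. The measure and both bounds are $1-p$ times those for $b$, where for item 1 we use $p2^{-\tau}=1-p$. □

The following is the main lemma. It is proved in Section 6.

**Lemma 2.** *Let $J\ge1$.*

1. *In the degree setting, at most $2^{\Delta J}$ members of $\mathbb P_{d,s}$ have $\mu_p(h)\le Jp^ds^{-\tau}$, where $\Delta=(2^\tau d\log s)^{O(1)}\log n$.*
2. *In the weighted setting, at most $2^{\Delta J}$ members of $\mathbb B_W$ have $\mu_p(h)\le JW^{-\theta}$, where $\Delta=O(\log^3(nW))$.*

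As in [8], a count of this kind yields a query set.

**Lemma 3.** *Let $\Delta\ge1$ and $\mu_0>0$. Suppose that all functions in a class have $\mu_p\ge\mu_0$, and that for each $J\ge1$ at most $2^{\Delta J}$ of them have $\mu_p\le J\mu_0$. With probability at least $2/3$, none of them vanishes on all of $\lceil6\Delta/\mu_0\rceil$ independent $p$-biased points.*

*Proof.* Group the functions by $J/2<\mu_p/\mu_0\le J$, for $J=1,2,4,\ldots$. The failure probability is at most $\sum_J2^{\Delta J}e^{-3\Delta J}\le\sum_J10^{-J}<1/3$. □

We use one algorithm from earlier work.

**Lemma 4** ([4, Lemmas 3–7]). *The class $\mathbb P_{d,s}$ has a non-adaptive exact learner with $s\,2^{O(d)}(\log(ns))^{O(1)}$ queries and running time $\mathrm{poly}(n,s,2^d)$.*

From now on all learners are non-adaptive. A learner tosses its coins first, and they fix both its queries and a deterministic decoder. On a target outside its class, we stop it at its time bound and use the output $0$ if necessary. The failure probability of an exact learner drops to $\delta$ by taking the most frequent output of $O(\log(1/\delta))$ runs.

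## 4 The Learning Algorithm

This section uses the weighted setting. Let $T$ be a non-decreasing function. A *$T$-learner* is an exact learner for $\mathbb B_W$, for all $n$ and $W$, with two properties. It makes $O(W^{\theta+\xi}\log n)$ queries for every fixed $\xi>0$, and its running time is polynomial in $n$, $W$ and $T(W)$. Our goal is a $T$-learner with $T(W)=O(W)$.

### 4.1 The Reductions

Following [3, 4], a *$t$-projection* of $f$ keeps each variable independently with probability $t$ and sets the others to $0$. The first reduction combines projections with the hashing of variables used in those papers.

**Lemma 5.** *Suppose $\mathbb B_W$ in $N=\lceil10(DW)^2\rceil$ variables has an exact learner with $q$ queries and time $T$. Then $\mathbb B_W$ in $n$ variables has one with $O(qD\log(nW))$ queries and time $T\cdot\mathrm{poly}(n,W)$.*

*Proof.* Amplify the given learner so that it fails with probability at most $0.1$. Choose a random map $\psi:[n]\to[N]$, and let $g^\psi(y)=g(y_{\psi(1)},\ldots,y_{\psi(n)})$. With probability at least $0.95$, $\psi$ is injective on the at most $DW$ relevant variables of the target $f$. Assume this. Then $g^\psi$ is a renamed copy of $g$ whenever $g$ is $f$ or a projection of $f$.

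Learn $f^\psi$. Independently, learn $g^\psi$ for $R$ independent $\frac D{D+1}$-projections $g$. For each monomial $\psi(M)$ of $f^\psi$ and each variable $x_i$, count the runs in which $x_i$ was set to $0$ and the output contains $\psi(M)$.

If $x_i\in M$, a run is counted only when the learner fails, so it is counted with probability at most $0.1/(D+1)$. If $x_i\notin M$, it is counted with probability at least $0.9/(e(D+1))>0.3/(D+1)$. By the Chernoff bound, for a suitable $R=O(D\log(nW))$, the threshold $0.2R/(D+1)$ classifies all pairs $(M,i)$ correctly with probability at least $0.9$. The total failure probability is at most $0.25$. □

For the second reduction, partition the variables into blocks $X_1,\ldots,X_B$. Give the monomials over $X_i$ weights $w_i\ge1$, and put $w(M)=\prod_iw_i(M\cap X_i)$. The $w$-weight of a polynomial is the sum of the weights of its monomials.

**Lemma 6.** *Let $K,\nu\ge1$, and let $\ell\ge0$ be an integer. Suppose that for each $i$ and each $V\in\{1,2,4,\ldots,2^{\ell+B}\}$, the polynomials over $X_i$ of weight at most $V$ have an exact learner with at most $KV^\nu$ queries, time $T$ and failure probability $\delta$. Put*
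$$Q=Q_B(\ell)=\big(K2^\nu(\ell+B)\big)^B\,2^{\nu\ell}.$$
*Then the polynomials of $w$-weight at most $2^\ell$ have an exact learner with at most $Q$ queries, time $\mathrm{poly}(n,Q,T)$ and failure probability at most $BQ\delta$.*

*Proof.* Use induction on $B$. The case $B=1$ is the hypothesis. Write
$$f(x,y)=\sum_MM(x)f_M(y),$$
where $y$ is the last block and $x$ comprises the others. Call the polynomials $f_M$ the *rows*. With $w'$ the weight on the first $B-1$ blocks,
$$\sum_Mw'(M)\,w_B(f_M)\le2^\ell.\tag{2}$$

We maintain estimates $g_M$, initially zero, and write $g=\sum_MMg_M$. There are stages $j=0,\ldots,\ell$. The invariant before stage $j$ is that $g_M=f_M$ whenever $w_B(f_M)\le2^{j-1}$. It holds for $j=0$ because nonzero rows have weight at least $1$.

Stage $j$ uses two learners with fresh coins. The *row learner* is the learner for $X_B$ and weight $2^j$. The *column learner* is the inductive learner for the first $B-1$ blocks and weight $2^{\ell-j+1}$. We query $f$ on the product of their query sets. These queries do not depend on any answer.

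Let $y$ be a query of the row learner. The polynomial $f(\cdot,y)+g(\cdot,y)$ contains only monomials $M$ with $w_B(f_M)>2^{j-1}$. By (2) its weight is at most $2^{\ell-j+1}$, so the column learner recovers it. Adding $g(\cdot,y)$ gives $f_M(y)$ for every $M$.

Now run the row learner on each row that has a nonzero value, and let $g_M$ be its output. Set the other estimates to zero. Suppose that the row learner is correct on the zero polynomial and on all rows of weight at most $2^j$. Then no nonzero row of this weight has only zero values, and the invariant holds for $j+1$. After stage $\ell$ we have $g=f$.

The number of queries is at most
$$\sum_{j=0}^{\ell}K2^{\nu j}\,Q_{B-1}(\ell-j+1)\le Q_B(\ell).\tag{3}$$
Given the earlier stages, the inputs of each learner are independent of its own coins. By (3) and induction, the column learners contribute at most $(B-1)Q\delta$ to the failure probability. There are at most $2^\ell$ nonzero rows, so the row learners contribute at most $(\ell+1)(2^\ell+1)\delta\le Q\delta$.

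The recurrence (3) also bounds the number of calls at each depth of the recursion by $Q$. In a run without failures, each call does $\mathrm{poly}(n,Q,T)$ work apart from its recursive calls. We stop any run that exceeds the resulting time bound. □

The third reduction shrinks the part of the problem that is solved slowly.

**Lemma 7.** *If there is a $T$-learner, then there is a $T'$-learner with $T'(W)=T(2^{u^4})$ for large $W$, where $u=\lceil\log\log W\rceil$.*

*Proof.* For bounded $W$ use the given learner. Otherwise put $L=\log W$. By Lemma 5 we may assume $n=W^{O(1)}$. Assign each variable independently and uniformly to one of $B=\lceil L/u^2\rceil$ blocks. Let $d'=\lceil uD/B\rceil=O(u^3)$, and define
$$w_i(M)=\omega^{|M|}\,u^{\max\{0,\,|M|-d'\}}.$$
For a monomial $M$ of the target, let $d_i=|M\cap X_i|$. Since $|M|\le D$ and $u\ge3$,
$$\mathbf E\prod_iu^{\max\{0,d_i-d'\}}\le\sum_{I\subseteq[B]}u^{-|I|d'}\,\mathbf E\,u^{\sum_{i\in I}d_i}\le\sum_{I\subseteq[B]}u^{-|I|d'}e^{u|I|D/B}\le2^B.$$
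So with probability at least $0.9$ the target has $w$-weight at most $2^\ell$, where $\ell=\lceil\log(10\cdot2^BW)\rceil=L+o(L)$.

Consider polynomials over one block of weight at most $V\le2^{\ell+B}$.

* If $V\le u^{d'}$, use the given learner. It applies because $w_i(M)\ge\omega^{|M|}$. For large $W$ we have $u^{d'}\le2^{u^4}$.
* If $V>u^{d'}$, such a polynomial has at most $V$ monomials and degree at most $d'+\log V/\log u\le2\log V/\log u$. Lemma 4 learns it with $V^{1+O(1/\log u)}L^{O(1)}$ queries in time $\mathrm{poly}(W)$.

Amplify these learners to $\delta=2^{-L^2}$. For any fixed $\xi>0$ and large $W$, Lemma 6 applies with $\nu=\theta+\xi$ and $K=L^{O(1)}$. Since $B\log L=o(L)$, it gives $Q=W^{\theta+\xi+o(1)}$ and $BQ\delta=o(1)$. The algorithm does not depend on $\xi$, so it is a $T'$-learner. □

### 4.2 Query and Time Complexity

*Proof of Theorem 3.* Apply Lemmas 1–3 to the nonzero members of $\mathbb B_{2W}$. With probability at least $2/3$, a sample of $O(W^\theta\log^3(nW))$ points determines every member of $\mathbb B_W$. Exhaustive search and Lemma 5 then give a $T$-learner with $T(W)=2^{W^{O(1)}}$.

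Apply Lemma 7 twice. With $u=\lceil\log\log W\rceil$, the new time function is
$$T\big(2^{O(\log^4u)}\big)=2^{2^{o(u)}}=W^{o(1)}.$$
Thus $\mathbb B_W$ is exactly learnable with $W^{\theta+o(1)}\log n$ queries in time $\mathrm{poly}(n,W)$. Item 1 follows from $\mathbb P_{d,s}\subseteq\mathbb B_{s\omega^d}$.

For item 2, let $k=\lceil\log(s/\epsilon)\rceil$, and take $R=\lceil\omega^k\ln(10s)\rceil$ independent $(1/\omega)$-projections of the target $f$. With probability at least $0.9$, every monomial of $f$ of degree at most $k$ survives in one of them. A projection has expected weight
$$\sum_{M\in f}\omega^{-|M|}\omega^{|M|}\le s.$$
So with probability at least $0.9$, all the projections lie in $\mathbb B_{10Rs}$.

Learn each projection with failure probability $1/(10R)$. Output the sum of the distinct monomials found, or $0$ if there are more than $s$. With probability at least $0.7$, the output consists of monomials of $f$ and includes all those of degree at most $k$. Its error is then at most $s2^{-k}\le\epsilon$. The number of queries is
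$$R\,(Rs)^{\theta+o(1)}\log n=s^\theta(s/\epsilon)^{(1+\theta)\log\omega+o(1)}\log n.\qquad\square$$

For large $\beta$, choose $\omega$ so that $\log\beta\le\theta\le\log\beta+1/\beta$. Then $1-\omega^{-\theta}\le2^{-\theta}\le1/\beta$, so $\theta\log\omega\le\log\frac\beta{\beta-1}$. For $\epsilon=s^{-\beta}$, the exponent of $s$ in item 2 is therefore at most
$$\theta+(1+\beta)\Big(1+\frac1\theta\Big)\log\frac\beta{\beta-1}=\log(e\beta)+o(1)\qquad(\beta\to\infty).$$
Theorem 2 with $\rho=1$, like [4, Theorem 8], gives the lower bound $\beta H(1/\beta)=\log(e\beta)-o(1)$ on this exponent.

## 5 Upper and Lower Bounds

In this section running time is unrestricted.

### 5.1 Upper Bounds

*Proof of the upper bound in Theorem 1.* For the stated $p$ we have $p^{-d}s^\tau=\Lambda(d,s)$ and $2^\tau\le\max\{2,d\}$. Apply Lemmas 1–3 to the nonzero members of $\mathbb P_{d,2s}$, with
$$\mu_0=p^d(2s)^{-\tau}=2^{-\tau}/\Lambda(d,s).$$
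With probability at least $2/3$, none of them vanishes on a sample of the stated size. The sum of two distinct members of $\mathbb P_{d,s}$ is one of these polynomials, so the sample distinguishes every such pair. □

For comparison with Theorem 2, we record a standard form of Occam's razor [2].

**Lemma 8.** *The class $\mathbb P_s$ is properly learnable with error $\epsilon$ from $q=O((s/\epsilon)\log(s/\epsilon)\log n)$ uniform random examples.*

*Proof.* Let $k=\lceil\log(20s/\epsilon)\rceil$, and output a member of $\mathbb P_{k,s}$ with least empirical error. The part of the target of degree at most $k$ has error at most $\epsilon/20$. By Markov's inequality, its empirical error is at most $\epsilon/2$ with probability at least $0.9$. A fixed polynomial with error above $\epsilon$ has empirical error at most $\epsilon/2$ with probability at most $e^{-q\epsilon/8}$. Take a union bound over the $2^{O(sk\log n)}$ candidates. □

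### 5.2 Lower Bounds

In both proofs the target is random. By averaging, we may fix the learner's coins.

*Proof of the lower bound in Theorem 1.* Let $r_0=\min\{\log s,d/3\}$, so that $\Lambda(d,s)=s2^{-r_0}2^{dH(r_0/d)}$. Put $r=\lfloor r_0\rfloor$, $k=\lfloor s/2^r\rfloor$ and $N=n-d+1$. Choose uniformly an $r$-set $I\subseteq[d-1]$ and a $k$-set $U\subseteq\{d,\ldots,n\}$. The target is
$$f=T_I\cdot\sum_{i\in U}x_i,\qquad T_I=\prod_{i\in I}(1+x_i)\prod_{i\in[d-1]\setminus I}x_i.$$
It has degree $d$ and $2^rk\le s$ monomials.

The $C=\binom{d-1}r$ terms $T_I$ have disjoint supports. If the learner makes $q$ queries, then for at least half of the sets $I$, at most $2q/C$ queries satisfy $T_I$. For such an $I$, at most $2^{2q/C}$ answer sequences are possible, so the learner succeeds for at most that many sets $U$. Overall success probability $2/3$ therefore requires $2^{2q/C}\ge\binom Nk/3$.

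Since $N\ge\max\{2s,n/2\}$ and $1\le k\le s$, this gives
$$q=\Omega\big(Ck\log(N/s)\big)=\Omega\big(Ck\log n/\log s\big).$$
Finally, $C\ge\frac23\,2^{dH(r/d)}/(d+1)$ and $k\ge s2^{-r_0}/2$. By concavity, $dH(r_0/d)-dH(r/d)\le\log(ed)$. Hence $Ck=\Omega(\Lambda(d,s)/d^2)$. □

**Lemma 9.** *Let $0\le r\le m\le N\le n$ be integers with $2^m\le s$ and $\binom mr2^{-N}>4\epsilon$. Every learner for $\mathbb P_s$ with error $\epsilon$ makes more than $\binom Nr/8$ queries.*

*Proof.* Choose a uniformly random $m$-set $G\subseteq[N]$. Let $A_G$ consist of the points of $\{0,1\}^N$ that have exactly $r$ zeros, all of them in $G$. The target depends on the first $N$ variables and is the indicator of a uniformly random subset of $A_G$. It equals $\prod_{i\in[N]\setminus G}x_i$ times a function of $m$ variables, so it lies in $\mathbb P_s$.

Suppose there are at most $\binom Nr/8$ queries. Call a point of $\{0,1\}^N$ *seen* if some query begins with it. Each point with $r$ zeros belongs to $A_G$ with probability $\binom mr/\binom Nr$. So the expected fraction of $A_G$ that is seen is at most $1/8$. With probability at least $3/4$, at least half of $A_G$ is unseen.

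Fix such a $G$. Complementing the target on the unseen part of $A_G$ preserves its distribution and all the answers. The two targets in each resulting pair differ on a set of uniform measure at least $\binom mr2^{-N-1}>2\epsilon$. The learner has error above $\epsilon$ on at least one of them. It thus fails with probability at least $3/8>1/3$. □

*Proof of Theorem 2.* Let $m=\lfloor\log s\rfloor$ and $r=\lfloor\rho m\rfloor$. Let $N$ be the largest integer with $\binom mr2^{-N}>4\epsilon$. Then $N<\log(s/\epsilon)\le n$.

For item 1, fix $\rho$ with $\beta+H(\rho)>1$. We have $N=(\beta+H(\rho)+o(1))m$, so $N\ge m$ for large $s$. Lemma 9 and the estimate $\binom Nr\ge2^{NH(r/N)}/(N+1)$ give the bound. The choice $\rho=1/2$ shows that $\gamma_-(\beta)\ge H(1/(2+2\beta))$.

For item 2, take $\rho=1/2$. Then $2^N=\Theta(2^m/(\epsilon\sqrt m))$, so $m\le N\le m+O(\sqrt m)$ for large $s$. Hence $\binom Nr=\Omega(2^N/\sqrt m)=\Omega(s/(\epsilon\log s))$. □

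## 6 Proof of Lemma 2

We first show that a polynomial of small measure has few relevant variables.

**Lemma 10.** *Let $g$ have degree at most $d$ and $k\ge1$ relevant variables. In the degree setting and the weighted setting, respectively,*
$$k\le2^\tau d\,p^{-d}|g|^\tau\mu_p(g),\qquad k\le\frac d{1-p}\,\|g\|^\theta\mu_p(g).$$

*Proof.* By averaging, for some relevant variable the split $g=a+xb$ has $0<|b|\le|g|\min\{1,d/k\}$. Since $\tau\ge1$, we get $|b|^\tau\le|g|^\tau d/k$. By (1) and Lemma 1,
$$\mu_p(g)\ge(1-p)p^{d-1}|b|^{-\tau}\ge2^{-\tau}p^d|g|^{-\tau}k/d.$$
For the second inequality, choose the variable so that $0<\|b\|\le\|g\|\min\{1,d/k\}$, and argue in the same way. □

### 6.1 The Encoding

One encoding serves both settings. A *frame* consists of:

* a set $X$ of variables and a class of polynomials over $X$;
* a Boolean function $F$ on $\{0,1\}^X$, called the *centre*;
* two non-negative functions $\sigma$ and $\kappa$ on the class.

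For $h$ in the class, put $\eta(h)=\mu_p(F+h)$. The *load* of $h$ is $j(h)=\kappa(h)\eta(h)$.

Let $A\ge1$. A family of frames is *$A$-admissible* if the following hold for each frame and each $h$ in its class.

**(a)** At most one member of the class has $\sigma<1$. If a member $h'$ satisfies $\sigma(h')\le2\sigma(h)$ and $\eta(h')\le\eta(h)$, then $h+h'$ has at most $Aj(h)$ relevant variables.

**(b)** For each $x\in X$ there are a label in $\{1,\ldots,7\}$ and two *children* $h_1,h_2$. Each child lies in the class of a frame of the family on $X\setminus\{x\}$. Given the original frame, $x$ and the label:

* the frame of $h_1$ is determined, the frame of $h_2$ is determined by $h_1$, and $h$ is determined by $h_1$ and $h_2$;
* for each monomial $M$, its coefficient in either child is determined by the coefficients of $M$ and $xM$ in $h$;
* $\sigma(h_1),\sigma(h_2)\le\sigma(h)$ and $j(h_1)+j(h_2)\le j(h)$.

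**Lemma 11.** *Let $S\ge2$ and $J\ge1$. In any frame of an $A$-admissible family, the number of $h$ with $\sigma(h)\le S$ and $j(h)\le J$ is at most*
$$2^{O(AJ\log(2AJ)\,\log((|X|+1)S))}.$$

*Proof.* We define two kinds of self-delimiting description by recursion on $|X|$. The reader always knows the frame.

*The full description of $h$.* If $\sigma(h)<1$, say so and stop. Otherwise write $i=\lceil\log\sigma(h)\rceil$. Let $h_0$ minimize $\eta$ among the members with $\sigma\le2^i$, with ties broken by a fixed order. The reader can determine $h_0$. Write the set $Y$ of relevant variables of $h+h_0$. By (a), $|Y|\le Aj(h)$. The reader now knows the coefficient in $h$ of every monomial not contained in $Y$. Append the $Y$-description of $h$.

*The $Y$-description of $h$*, for a reader who knows those coefficients. If $Y$ is empty, write the constant term. Otherwise take the first $x\in Y$ and write the label from (b). Then describe $h_1$, followed by $h_2$. One extra bit indicates which child has the larger load. That child gets a $(Y\setminus\{x\})$-description, and the other gets a full description. By (b), the reader has the required frame and coefficients in each case, and then recovers $h$.

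Let $N(h)$ be the number of labels in the full description of $h$, and write $j=j(h)$. We claim that $N(h)=0$ if $Aj<1$, and that otherwise
$$N(h)\le Aj\log(2Aj).\tag{4}$$
If $Aj<1$, the description stops at once or has $Y=\emptyset$. Otherwise follow the children of larger load. This uses at most $Aj$ labels. The children left behind have loads $j_i\le j/2$ with $\sum_ij_i\le j$. By induction on $|X|$, each of them uses at most $Aj_i\log(Aj)$ labels. Summing gives (4).

Each label accounts for one variable name and one further full description. Also, $\sigma\le S$ throughout the recursion. So the total length is $O((N(h)+1)\log((|X|+1)S))$. Distinct polynomials have distinct descriptions, and the lemma follows. □

In the next two subsections we split $h=a+xb$, with $c=a+b$. We write $F_0,F_1$ for the restrictions of the centre to $x=0$ and $x=1$, and put
$$\eta_0=\mu_p(F_0+a),\qquad\eta_1=\mu_p(F_1+c),\qquad\eta=\eta(h)=(1-p)\eta_0+p\eta_1.$$

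### 6.2 The Degree Setting

Fix $d_0\ge1$. A frame is specified by $X$, a centre, an integer $d\le d_0$, a real $s>0$ and a *prior* $\pi$. A prior is a distribution on the polynomials of degree at most $d$ in which the coefficients are independent and each takes both values with positive probability. The class is $\mathbb P_{d,s}$, which is $\{0\}$ if $d<0$. Put
$$\sigma(h)=-\log\pi(h),\qquad\kappa(h)=Z\sigma(h),\qquad Z=p^{-d}s^{\tau-1}.$$
We show that this family is $A$-admissible with $A=3\cdot4^\tau d_0$.

**Property (a).** At most one polynomial has probability above $1/2$. Let $g=h+h'$. Wherever $h$ and $h'$ have different coefficients, one of the two values has probability at most $1/2$. Hence $|g|\le\sigma(h)+\sigma(h')\le3\sigma(h)$. Also $|g|\le2s$ and $\mu_p(g)\le2\eta$. By Lemma 10, the number of relevant variables of $g$ is at most
$$2^\tau d_0\,p^{-d}(2s)^{\tau-1}\cdot3\sigma(h)\cdot2\eta=Aj(h).$$

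**Property (b).** Write $\sigma=\sigma(h)$. Under $\pi$, the pairs $(a_M,b_M)$ of coefficients of $M$ are independent for different $M$. So the laws of $a$, $b$ and $c$ are priors, and so is the conditional law of $b$ given $c$. Let $\sigma_a,\sigma_b,\sigma_c,\sigma_{b|c}$ be the negative logarithms of the probabilities that these laws give to the actual polynomials. Then
$$\sigma=\sigma_a+\sigma_b=\sigma_c+\sigma_{b|c}.\tag{5}$$

*Case 1: $\eta_0\le\eta_1$.* Take $h_1=a$, with parameters $(d,s)$ and centre $F_0$. Take $h_2=b$, with parameters $(d-1,s)$ and centre $F_1+a$. The priors are the laws of $a$ and $b$. Since $\eta_0\le\eta$ and $p\eta_1\le\eta$,
$$j(h_1)+j(h_2)=Z(\eta_0\sigma_a+p\eta_1\sigma_b)\le Z\eta\sigma=j(h).$$

*Case 2: $\eta_0>\eta_1$.* Take $h_1=c$, with parameters $(d,s)$, centre $F_1$ and the law of $c$ as prior.

Let $a'$ and $c'$ be the parts of $a$ and $c$ of degree less than $d$. Since $\deg b<d$, we have $a'=b+c'$ and $a+a'=c+c'$. Let $h_2$ be the sparser of $b$ and $a'$, so that $h_2\in\mathbb P_{d-1,s/2}$. Give it the parameters $(d-1,s/2)$ and the centre $F_0+a+h_2$. This centre is determined by $c$ and the choice of $h_2$, because $a+h_2$ is $c$ or $c+c'$. With it, $\eta(h_2)=\eta_0$.

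Once $c$ is known, $b$ and $a'$ are known translates of one another, and a translate of a prior is a prior. We may therefore give $h_2$ any of three priors, each translated if necessary: the law of $a'$, the law of $b$, or the law of $b$ given $c$. Choose the one that minimizes $y=\sigma(h_2)$. Then $y\le\min\{\sigma_a,\sigma_b,\sigma_{b|c}\}$, and (5) gives
$$0\le y\le\sigma/2,\qquad\sigma_c\le\sigma-y.$$
The factor $Z$ for the second child is multiplied by $p2^{1-\tau}=2(1-p)$. Thus
$$j(h_1)+j(h_2)\le Z\big(\eta_1(\sigma-y)+2(1-p)\eta_0\,y\big).$$
The right side is affine in $y$. At $y=0$ it is $Z\sigma\eta_1\le Z\sigma\eta$. At $y=\sigma/2$ it is $Z\sigma(\eta_1/2+(1-p)\eta_0)\le Z\sigma\eta$. So it is at most $j(h)$ throughout.

Case 1 uses one label and Case 2 uses six. The other requirements of (b) follow from (5) and the formulas for the children.

*Proof of Lemma 2, item 1.* Since $\mu_p\le1$, we may assume $J\le p^{-d}s^\tau$, and so $\log J\le d+\tau\log s$. By Lemma 10, each polynomial to be counted has at most $2^\tau dJ$ relevant variables. There are at most $(n+1)^{2^\tau dJ}$ choices for their set $X$, and $|X|\le ds$.

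Fix $X$, and let $N\le(ds+1)^d$ be the number of monomials over $X$ of degree at most $d$. Take the centre $0$ and the prior that includes each monomial with probability $1/(2N)$. Since $(1-1/(2N))^N\ge1/2$, every member of $\mathbb P_{d,s}$ over $X$ satisfies
$$\sigma(h)\le S:=s\log(2N)+1=O(sd\log(ds)).$$
The polynomials to be counted have load at most $JS/s$. By Lemma 11 with $d_0=d$, the logarithm of their number is at most $J(2^\tau d\log s)^{O(1)}$. Summing over $X$ proves the claim. □

### 6.3 The Weighted Setting

Now a frame is specified by $X$ and a centre. Its class consists of all polynomials over $X$ of degree at most $D$, with $\sigma(h)=\|h\|$ and $\kappa(h)=\|h\|^\theta$.

**Property (a).** Only $0$ has weight below $1$. For $g=h+h'$ we have $\|g\|\le3\|h\|$ and $\mu_p(g)\le2\eta$. Lemma 10 gives (a) with $A=2\cdot3^\theta D/(1-p)$.

**Property (b).** Put $\alpha=\|a\|$ and $t=\|b\|$. Then $\|h\|=\alpha+\omega t$ and $\|c\|\le\alpha+t$. We have two options:

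* children $a,b$ with centres $F_0,\ F_1+a$, of total load $L_1=\eta_0\alpha^\theta+\eta_1t^\theta$;
* children $c,b$ with centres $F_1,\ F_0+c$, of total load at most $L_2=\eta_0t^\theta+\eta_1(\alpha+t)^\theta$.

Only the inequality for the loads needs proof. By the choice of $p$,
$$j(h)=\eta_0v_0^\theta+\eta_1v_1^\theta,\qquad v_0=t+\frac{\alpha-t}{1+\omega},\qquad v_1=t+\frac\alpha\omega.$$
If $\alpha\le t$, then $v_0\ge\alpha$ and $v_1\ge t$, so $L_1\le j(h)$.

Suppose $\alpha>t$. For $z\ge0$ and $0\le\lambda\le1$, convexity gives
$$(t+\lambda z)^\theta-t^\theta\ge(\lambda t+\lambda z)^\theta-(\lambda t)^\theta=\lambda^\theta\big((t+z)^\theta-t^\theta\big).$$
Apply this with $(\lambda,z)=(1/(1+\omega),\,\alpha-t)$ and with $(\lambda,z)=(1/\omega,\,\alpha)$. We obtain
$$v_0^\theta\ge(1-p)\alpha^\theta+pt^\theta,\qquad v_1^\theta\ge(1-p)t^\theta+p(\alpha+t)^\theta.$$
Hence $j(h)\ge(1-p)L_1+pL_2$, and one of the two options satisfies (b).

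*Proof of Lemma 2, item 2.* We may assume $J\le W^\theta$. With centre $0$, the polynomials to be counted have $\sigma\le W$ and load at most $J$. Since $A=O(\log W)$, Lemma 11 bounds their number by $2^{O(J\log^3(nW))}$. □
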